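# A Short Proof of the Performance Error Bound for Stage-Aware Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Stage Weighted Learning, proposed by Ye, Zhou, Zhu and Qu, estimates a dynamic treatment regime by rewarding partial agreement with the observed treatments. Its main guarantee is a finite-sample bound on the distance between the maximized empirical objective and the optimal value. The existing proof goes through a uniform law of large numbers, using symmetrization, Rademacher complexity and two applications of McDiarmid's inequality. We show that none of these is needed. Once the histories at a stage are fixed, an empirical cover is nonrandom, and no element of the cover has a larger conditional mean than the optimal rule. Hoeffding's lemma then controls that stage, and convexity combines the stages. The resulting bound implies the original one, with smaller constants and without its factor $\sqrt T$.

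## 1 Introduction

Patients with chronic conditions are treated through a series of decisions, each informed by their response so far. A dynamic treatment regime (DTR) specifies such decisions as functions of the patient's history (Murphy, 2003). Outcome weighted learning estimates a regime by maximizing an inverse probability weighted value (Zhao et al., 2012, 2015). Over many stages, however, few patients agree with a candidate regime at every decision. Ye et al. (2024) address this difficulty with Stage-Aware Learning and its generalization, Stage Weighted Learning (SWL), which give credit for agreement at each stage separately.

The main quantitative result of Ye et al. is their Theorem 3, the finite-sample performance error bound. Its hypothesis bounds the size of a cover of the function class *on the observed sample*. Such a cover depends on the data, so concentration inequalities cannot be applied directly to its elements. The standard remedy, which they follow, is to introduce a second sample and random signs, and then to bound the deviation of every regime's empirical value from its own population value.

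In this paper, we compare every regime with a single ceiling instead, namely the value of the best treatment at each history. Our contributions are as follows. First, we obtain a short proof whose only concentration tool is Hoeffding's lemma. It has no uniform deviation bound, ghost sample, random signs or bounded differences inequality. Second, we cover one stage at a time, so no product class appears and the factor $\sqrt T$ disappears. Third, we show that the surrogate error is needed only at the optimal regime, and only on one side of the bound.

Section 2 gives the notation and related work, and Section 3 explains the idea. Section 4 states the results, and Section 5 discusses their scope. The complete proof of the main theorem is in Appendix A.2 and uses no other result of this paper.

## 2 Background

### 2.1 Notation and Preliminary

A patient passes through $T$ stages. At stage $j$, the history $H_j$ is observed and a treatment $A_j\in\{-1,1\}$ is assigned with known probability $\pi_j(A_j\mid H_j)$. The total reward is $R$, and the weighted reward is
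$$
W=\frac{R}{\prod_{j=1}^T\pi_j(A_j\mid H_j)}.
$$
The data are $n$ independent copies of the trajectory, and $H_{ij},A_{ij},W_i$ refer to patient $i$. Dependence within a trajectory is unrestricted. All spaces are standard Borel, and all functions and estimators are measurable.

A regime is a sequence $\mathbf f=(f_1,\dots,f_T)$ of real-valued scores. It recommends the sign of $f_j(H_j)$ at stage $j$.

### 2.2 Stage Weighted Learning

Fix stage importance scores $\omega_j\ge0$ with $\sum_j\omega_j=1$. Stage-Aware Learning is the case $\omega_j=1/T$. Let $\psi(x)=(1+e^{-\lambda x})^{-1}$ be the logistic surrogate, where $\lambda>0$ may depend on $n$. The SWL value and the empirical objective are
$$
V(\mathbf f)=\mathbb E\Big[W\sum_{j=1}^T\omega_j\,\mathbb I\{A_jf_j(H_j)>0\}\Big],
\qquad
\hat V_\psi(\mathbf f)=\frac1n\sum_{i=1}^nW_i\sum_{j=1}^T\omega_j\,\psi\big(A_{ij}f_j(H_{ij})\big).
$$
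The estimator $\hat{\mathbf f}_n=(\hat f_1,\dots,\hat f_T)$ maximizes $\hat V_\psi$ over a product class $\mathcal F^T$. The only properties of $\psi$ that we use are
$$
\psi\ge0,\qquad \psi(x)+\psi(-x)=1,\qquad |\psi(x)-\psi(y)|\le\tfrac{\lambda}{4}|x-y|. \tag{1}
$$

### 2.3 Uniform Convergence and Related Works

The closest earlier work is the proof in Ye et al. (2024, Appendix A.5). It reduces the problem to $\sup_{\mathbf f}|\hat V_\psi(\mathbf f)-\mathbb E\hat V_\psi(\mathbf f)|$ and concentrates this supremum by McDiarmid's inequality. It then symmetrizes, applies McDiarmid's inequality to the Rademacher complexity, and discretizes the product class. This is the general scheme of Bartlett and Mendelson (2002). Uniform deviation bounds also underlie empirical welfare maximization (Kitagawa and Tetenov, 2018). Symmetrization with McDiarmid's inequality remains the usual passage from empirical covers to such bounds; see, for example, Alon et al. (2026).

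The ingredients of our argument have precedents as well. Conditioning on covariates to fix a cover is the fixed-design method of least squares theory (van de Geer, 2000). Bounding the exponential of a maximum by a sum is the usual proof of the finite maximal inequality (Boucheron et al., 2013, Section 2.5). Treating a softmax score as a randomized policy is standard in off-policy learning (Swaminathan and Joachims, 2015), and Chen et al. (2023) use softmax approximations for inference on optimal dynamic policies. Guigues et al. (2017) observe, for convex stochastic programs, that the optimal value can be easier to estimate than an optimal solution. Our contribution is to combine these ideas so that the theorem of Ye et al. follows without uniform convergence. We know of no earlier proof of it along these lines.

## 3 Methodology

For each stage, define the conditional value of a treatment and the best such value by
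$$
q_j(h,a)=\mathbb E\big[W\,\mathbb I\{A_j=a\}\mid H_j=h\big],\qquad m_j(h)=\max_{a\in\{-1,1\}}q_j(h,a).
$$
By (1), a score $x$ acts as a coin that chooses treatment $1$ with probability $\psi(x)$. Tossing a coin cannot beat choosing the better treatment. That is, for every real $x$,
$$
\mathbb E\big[W\psi(A_jx)\mid H_j=h\big]=\psi(x)\,q_j(h,1)+\psi(-x)\,q_j(h,-1)\le m_j(h). \tag{2}
$$

Now condition on the $n$ histories at stage $j$, which fixes the empirical cover. Ordinarily this would only postpone the difficulty, because the conditional means would still form an empirical process indexed by $\mathcal F$. Here (2) bounds all of them by the one average $n^{-1}\sum_i m_j(H_{ij})$, which does not involve $\mathcal F$. The weighted sum of these averages has the optimal value as its mean.

We cannot condition on all stages at once, since $H_{j+1}$ may reveal $A_j$. We therefore derive an unconditional exponential moment bound for each stage and average these bounds with the weights $\omega_j$.

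## 4 Theoretical Results

The following conditions correspond to Assumptions 4–7 of Ye et al. (2024).

**Assumption 1 (Finite Reward).** $0\le R\le M<\infty$.

**Assumption 2 (Strong Positivity).** $\pi_j\ge c_0>0$ for every $j$.

**Assumption 3 (No Approximation Error).** The class $\mathcal F^T$ contains a regime $\mathbf f^*$ that maximizes $V$ among all regimes.

**Assumption 4 (Capacity of Function Space).** There are constants $C>0$ and $0<\alpha<1$ such that, almost surely, for every stage $j$ and every $u>0$,
$$
\log\mathcal N_2(u,\mathcal F,H_{1:n,j})\le Cu^{-2\alpha}.
$$
Here $\mathcal N_2$ is the covering number for the seminorm $\{n^{-1}\sum_i f(H_{ij})^2\}^{1/2}$.

The first two assumptions give
$$
0\le W\le B:=M/c_0^T.
$$
Assumption 3 is the consequence that Ye et al. draw from their approximation condition: the optimal regime of their generic function space lies in $\mathcal F^T$. As in their Theorem 1, this regime is optimal history by history. Appendix B treats the alternative reading in which the generic space is itself a restricted class.

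### 4.1 Fisher consistency

The functions $q_j$ identify the target of SWL. We record this for interpretation; the main theorem does not depend on it.

**Proposition 1.** *Suppose Assumptions 1–3 hold and $\omega_j>0$. Where $q_j(h,1)\ne q_j(h,-1)$, put $d_j(h)=\arg\max_a q_j(h,a)$. For almost every such $h$:*

*(a) $\operatorname{sign}f_j^*(h)=d_j(h)$.*

*(b) Let $\varphi$ be any surrogate with $\varphi(a,x)=\varphi(-a,-x)$ and $\operatorname{sign}\{\varphi(1,x)-\varphi(-1,x)\}=\operatorname{sign}x$. Every nonzero maximizer of $x\mapsto\mathbb E[W\varphi(A_j,x)\mid H_j=h]$ over a symmetric subset of $\mathbb R$ has sign $d_j(h)$.*

*(c) If $H_j$ is the full history and $\pi_k\equiv1/2$ for all $k>j$, then $d_j(h)=\arg\max_a\mathbb E[R\mid H_j=h,A_j=a]$.*

In the setting of (c), with past rewards recorded in $H_j$, this is the characterization in Theorem 1 of Ye et al. It also gives the criterion in their Theorem 2, because their net payoff equals $\mathbb E[R\mid H_j,A_j]$ by the law of total expectation. Their proof treats the later propensities as constants. An example in Appendix A.1 shows that such a restriction is needed for those two statements. It is not needed for the next one.

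### 4.2 Finite-sample performance error bound

Define the surrogate error at the optimal regime and the complexity term by
$$
\epsilon_{n,j}=\sup_{a,h}\big|\mathbb I\{af_j^*(h)>0\}-\psi(af_j^*(h))\big|,
\qquad
\rho_n=\Big[B\sqrt{\frac Cn}\Big(\frac{\lambda B}{4}\Big)^{\alpha}\Big]^{\frac1{\alpha+1}}.
$$

**Theorem 1.** *Under Assumptions 1–4, for every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$
-B\sum_{j=1}^T\omega_j\epsilon_{n,j}-B\sqrt{\frac{\log(2/\delta)}{2n}}
\;\le\;\hat V_\psi(\hat{\mathbf f}_n)-V(\mathbf f^*)\;\le\;
2\rho_n+B\sqrt{\frac{\log(2/\delta)}{n}}. \tag{3}
$$
*In particular, with $C_1=B\sqrt C/\alpha$, on the same event*
$$
\big|V(\mathbf f^*)-\hat V_\psi(\hat{\mathbf f}_n)\big|
\le\frac{M}{c_0^T}\sum_{j=1}^T\omega_j\epsilon_{n,j}
+\frac{6(\alpha+1)}{\alpha}\Big[\alpha C_1\sqrt{\frac Tn}\Big(\frac{\lambda M}{4c_0^T}\Big)^{\alpha}\Big]^{\frac1{\alpha+1}}
+\frac{9M}{c_0^T}\sqrt{\frac{\log(2/\delta)}{2n}}. \tag{4}
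$$

Inequality (4) is Theorem 3 of Ye et al. (2024). Their constant $C_1$ is unspecified and absorbs the envelope $B$ in their discretization step. The factor $B$ in our value makes both sides of (4) scale in the same way with the reward. Their statement also leaves open the score at which $\epsilon_{n,j}$ is evaluated. We use $f_j^*$, as their proof does; a further supremum over $\mathcal F$ would only weaken the result.

Inequality (3) is sharper. It replaces $6(\alpha+1)/\alpha$ by $2$ and $9$ by $\sqrt2$, and it involves $T$ only through $B$. It also shows that smoothing matters only for underestimation, and the size of $\mathcal F$ only for overestimation.

## 5 Discussion

The performance error bound compares two optimal values, and this comparison needs less than uniform convergence. Accordingly, our main argument does not produce the uniform deviation bound that Ye et al. obtain as an intermediate step. Like their theorem, ours concerns the attained objective $\hat V_\psi(\hat{\mathbf f}_n)$, and not the population value of the fitted regime.

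The proof of the upper bound in (3) never uses the fact that $\hat{\mathbf f}_n$ is a maximizer. It therefore gives a lower confidence bound for $V(\mathbf f^*)$ from any fitted regime in $\mathcal F^T$, including a local optimum found by gradient methods.

## Appendix A. Theoretical proof

### A.1 Proof of Proposition 1 - Fisher consistency

(a) Stage $j$ contributes
$$
\omega_j\,\mathbb E\big[q_j(H_j,1)\,\mathbb I\{f_j(H_j)>0\}+q_j(H_j,-1)\,\mathbb I\{f_j(H_j)<0\}\big]
$$
to $V(\mathbf f)$, and no other term involves $f_j$. The integrand is at most $m_j(H_j)$, and this bound is attainable. Where the two values of $q_j$ differ, it is attained only if $\operatorname{sign}f_j=d_j$.

(b) We use the reflection argument of Ye et al. Call the conditional objective $\Phi$. At a maximizer $x$,
$$
0\le\Phi(x)-\Phi(-x)=\{\varphi(1,x)-\varphi(-1,x)\}\{q_j(h,1)-q_j(h,-1)\}.
$$
For $x\neq0$, both factors are nonzero, so they have the same sign.

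(c) The earlier propensities are functions of $H_j$, and the current one cancels against $\mathbb P(A_j=a\mid H_j)$. Hence
$$
q_j(H_j,a)=\frac{2^{T-j}}{\prod_{k<j}\pi_k(A_k\mid H_k)}\;\mathbb E[R\mid H_j,A_j=a].\qquad\blacksquare
$$

**Example.** Take two stages without covariates, with $\pi_1(1)=0.5$ and $\pi_2(1\mid H_2)=0.9$. Let the sequences $(1,1),(1,-1),(-1,1),(-1,-1)$ have rewards $3,1,2,4$. Then $q_1(1)=4<6=q_1(-1)$, so SWL starts with $-1$, as does the optimal DTR. Yet $\mathbb E[R\mid A_1=1]=2.8>2.2=\mathbb E[R\mid A_1=-1]$. Thus (c) can fail under unequal randomization.

### A.2 Proof of Theorem 1 - Finite-sample performance error bound

We use Hoeffding's lemma (Hoeffding, 1963) in the following form. If $Y_1,\dots,Y_n$ are independent and each lies in an interval of length $B$, then for all real $s$,
$$
\mathbb E\exp\Big(s\sum_iY_i\Big)\le\exp\Big(s\sum_i\mathbb EY_i+\frac{ns^2B^2}{8}\Big). \tag{5}
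$$
Indeed, the second derivative of $\log\mathbb Ee^{sY_i}$ is the variance of a distribution on that interval, so it is at most $B^2/4$.

**Step 1: the lower bound.** The variables $Y_i=W_i\sum_j\omega_j\mathbb I\{A_{ij}f_j^*(H_{ij})>0\}$ are independent, lie in $[0,B]$ and have mean $V(\mathbf f^*)$. Since $\mathbf f^*\in\mathcal F^T$,
$$
\hat V_\psi(\hat{\mathbf f}_n)\ge\hat V_\psi(\mathbf f^*)\ge\frac1n\sum_iY_i-B\sum_j\omega_j\epsilon_{n,j}.
$$
By Markov's inequality and (5) with $s=-4t/B^2$, the average is below $V(\mathbf f^*)-t$ with probability at most $e^{-2nt^2/B^2}$. So the left inequality of (3) fails with probability at most $\delta/2$.

**Step 2: one stage.** Fix $u,s>0$, and put $L=\lambda B/4$ and $N=\exp(Cu^{-2\alpha})$. For a stage $j$, let
$$
S_j=\sum_iW_i\,\psi\big(A_{ij}\hat f_j(H_{ij})\big),\qquad v_j=\mathbb E\,m_j(H_j).
$$
Condition on $H_{1:n,j}=(H_{1j},\dots,H_{nj})$. By Assumption 4 and the Cauchy–Schwarz inequality, there is a set $\mathcal C\subset\mathbb R^n$ of at most $N$ vectors, depending only on these histories, such that each $f\in\mathcal F$ has some $x\in\mathcal C$ with $\sum_i|f(H_{ij})-x_i|\le nu$. By (1),
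$$
S_j\le nLu+\max_{x\in\mathcal C}\sum_iW_i\,\psi(A_{ij}x_i).
$$
For each $x\in\mathcal C$, the summands are conditionally independent and lie in $[0,B]$. By (2), their conditional means are at most $m_j(H_{ij})$. Bound the maximum of the exponentials by their sum and apply (5):
$$
\mathbb E\big[e^{s(S_j-nLu)}\mid H_{1:n,j}\big]\le N\exp\Big(s\sum_im_j(H_{ij})+\frac{ns^2B^2}{8}\Big).
$$
The variables $m_j(H_{ij})$ are themselves independent, lie in $[0,B]$ and have mean $v_j$. Taking expectations and applying (5) again gives
$$
\mathbb E\,e^{s(S_j-nv_j-nLu)}\le Ne^{ns^2B^2/4}. \tag{6}
$$

**Step 3: all stages.** The regime that always picks a treatment maximizing $q_j$ has value $\sum_j\omega_jv_j$. By Assumption 3, this is at most $V(\mathbf f^*)$. Hence $\Delta=\hat V_\psi(\hat{\mathbf f}_n)-V(\mathbf f^*)-Lu$ satisfies
$$
n\Delta\le\sum_j\omega_j(S_j-nv_j-nLu).
$$
Convexity of the exponential and (6) give $\mathbb Ee^{sn\Delta}\le Ne^{ns^2B^2/4}$. Markov's inequality with $s=2t/B^2$ yields $\mathbb P(\Delta>t)\le Ne^{-nt^2/B^2}$. Take $t=B\sqrt{\log(2N/\delta)/n}$. With probability at least $1-\delta/2$,
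$$
\hat V_\psi(\hat{\mathbf f}_n)-V(\mathbf f^*)\le Lu+t\le Lu+B\sqrt{\frac Cn}\,u^{-\alpha}+B\sqrt{\frac{\log(2/\delta)}n}.
$$
For $u=\rho_n/L$, the first two terms on the right both equal $\rho_n$. Together with Step 1, this proves (3).

Finally, for $C_1=B\sqrt C/\alpha$, the middle term of (4) equals $6(1+1/\alpha)\,T^{1/(2\alpha+2)}\rho_n\ge2\rho_n$. Since also $9/\sqrt2\ge1$, inequality (4) follows. $\blacksquare$

## Appendix B. Restricted comparison classes

This appendix is not needed for Theorem 1. It settles what happens to (4) if Assumption 3 is dropped and $\mathbf f^*$ maximizes $V$ only within $\mathcal F^T$. Write $V_\psi=\mathbb E\hat V_\psi$. As in Ye et al., suprema over $\mathcal F$ are taken to be measurable.

With $\epsilon_{n,j}$ evaluated at $\mathbf f^*$, inequality (4) can then be false. Take one stage, no covariates and $\pi_1\equiv1/2$, with $R=1$ if $A_1=1$ and $R=1/2$ otherwise. Let $\lambda=10$, and let $\mathcal F$ consist of the constants $-1$ and $-10^{-3}$. The score $f^*=-1$ is optimal in $\mathcal F$, with value $1/2$, while $V_\psi(-10^{-3})>0.74$. As $n\to\infty$, the left side of (4) has a limit above $0.24$, and the right side has a limit below $10^{-4}$.

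The condition that is missing in this example is
$$
\sup_{\mathbf f\in\mathcal F^T}V_\psi(\mathbf f)\le V(\mathbf f^*)+B\sum_j\omega_j\epsilon_{n,j}. \tag{7}
$$
It holds if the supremum defining $\epsilon_{n,j}$ also ranges over $\mathcal F$. It also holds if $\mathbf f^*$ maximizes $V_\psi$ over $\mathcal F^T$, which is the situation implicit in the decomposition of Ye et al.

**Proposition 2.** *If Assumptions 1, 2 and 4 hold and $\mathbf f^*\in\mathcal F^T$ satisfies (7), then (4) holds with probability at least $1-\delta$, with the same $C_1$.*

**Proof.** Step 1 is unchanged. We replace Step 2 by classical symmetrization (van der Vaart and Wellner, 1996, Section 2.3). Fix $j$, and set
$$
g_i(f)=W_i\psi(A_{ij}f(H_{ij}))-B/2,\qquad D_j=\sup_{f\in\mathcal F}\sum_i\{g_i(f)-\mathbb Eg_i(f)\}.
$$
Let $g_i'$ be computed from an independent sample, and let $\sigma_i$ be independent uniform signs. For $s>0$,
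$$
\mathbb Ee^{sD_j}
\le\mathbb Ee^{s\sup_f\sum_i\sigma_i\{g_i(f)-g_i'(f)\}}
\le\mathbb Ee^{2s\sup_f\sum_i\sigma_ig_i(f)}
\le Ne^{2snLu+ns^2B^2/2}.
$$
The first inequality uses Jensen's inequality and the symmetry of $g_i-g_i'$, and the second uses convexity. For the third, condition on the data, pass to the cover $\mathcal C$, and apply (5) to the signed summands, which lie in $[-B/2,B/2]$.

Now $n\{\hat V_\psi(\hat{\mathbf f}_n)-\sup_{\mathcal F^T}V_\psi\}\le\sum_j\omega_jD_j$. Argue as in Step 3, with $s=t/B^2$, $t=B\sqrt{2\log(2N/\delta)/n}$ and $u=\rho_n/L$. With probability at least $1-\delta/2$,
$$
\hat V_\psi(\hat{\mathbf f}_n)\le\sup_{\mathcal F^T}V_\psi+(2+\sqrt2)\rho_n+2B\sqrt{\frac{\log(2/\delta)}{2n}}.
$$
Combining this with (7) and Step 1 gives (4). $\blacksquare$
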